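\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\trn}{^{\scriptscriptstyle {\rm T}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\spr}{spr}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}
\title{Static consensus in directed networks: real spectrum by gains of quasi-polynomial spread}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks of identical linear agents are considered in which each agent multiplies its relative output by one static gain. It is proved that on every weighted digraph with $N$ nodes and a directed spanning tree there are positive gains, all within a factor $N^{O(\log N)}$ of each other, for which the scaled Laplace matrix has real simple spectrum. Its spectral projectors are bounded in the maximum norm by an absolute constant. Neither bound depends on the arc weights. Consequently, agents that are stabilized by every sufficiently small positive output gain can reach consensus on any such digraph under an arbitrarily small bound on the gains, and rate and overshoot are estimated. Double integrators with proportional-derivative output are of this type. For the directed cycle, the least ratio of gains giving real spectrum is found exactly. It has order $N^2$ and is attained at Chebyshev nodes, where Jordan blocks appear.
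\end{abstract}

\section{Introduction}
A network of identical linear agents reaches consensus exactly when the nonzero eigenvalues of its Laplace matrix lie in a region of the complex plane determined by one agent~\cite{FM,LDCH}. For undirected graphs only the real points of this region matter. For digraphs its whole shape matters, and it can be very thin near the origin.

Double integrators are the standard example. With proportional-derivative output they synchronize on a connected undirected graph for any positive gain. On a digraph, non-real eigenvalues impose a lower bound on the gain~\cite{YCC}. Junussov~\cite{J} showed that on the directed cycle of $N$ agents a common gain must grow as $N^2$, so it eventually exceeds any physical limit. Tegling, Bamieh and Sandberg~\cite{TBS} established such a loss of stability for wide families of digraphs. It can be avoided by changing the structure of the controller, as in~\cite{HT}.

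A simpler resource, considered in~\cite{J}, is to keep the controller and let each agent have its own gain. The Laplace matrix $L$ is then replaced by $KL$, where $K$ is positive diagonal. If $KL$ has real spectrum, the stability condition is the same as in the undirected case.

Such a $K$ exists by a theorem of Fisher and Fuller~\cite{FF,Bal}. Its proof introduces the gains one at a time, each sufficiently small compared with the earlier ones. Every node thus gets its own time scale. Even with a fixed ratio between consecutive scales, the network becomes exponentially slow in $N$. The question is therefore quantitative: how different do the gains have to be? We are not aware of a subexponential bound in the literature.

In this paper it is shown that a ratio $N^{O(\log N)}$ suffices for every digraph with a directed spanning tree, whatever its positive arc weights. The resulting spectral projectors are uniformly bounded, so transients can be estimated as well as asymptotic rates. For double integrators with small gains, the decay rate obtained is within a factor $N^{O(\log N)}$ of the rate of first-order consensus on the same digraph with a common gain of the same size. These are existence results, and the choice of gains uses the whole digraph.

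For the directed cycle the problem is solved exactly. Explicit gains give it the spectrum of the undirected cycle, which removes the quadratic growth of the gain. The same result shows that the general bound cannot be lowered below order $N^2$.

\section{Theoretical study}
\subsection{Preliminaries and notations}
\subsubsection{Notations}
The symbol $\|\cdot\|$ denotes the maximum norm of a vector and the induced norm of a matrix, that is, its largest absolute row sum. The matrix $|M|$ consists of the moduli of the entries of $M$. Inequalities between matrices or vectors are entrywise. The diagonal part of $M$ is $\dg M$, and $\off M=M-\dg M$. The submatrix with rows in $F$ and columns in $G$ is $M_{FG}$. For nonnegative matrices we often use the inequality $M_{FG}M'_{GF}\le(MM')_{FF}$. The vector of ones is $\one$, and $\otimes$ is the Kronecker product. The letter $c$ without index or argument denotes absolute constants.

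The \emph{spread} of a positive diagonal matrix $K=\diag(k_1,\dots,k_N)$ is
$$\spr K=k_{\max}/k_{\min}.$$

\subsubsection{Terms of graph theory}
A weighted digraph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, is given by weights $w_{ij}\ge0$, $i\ne j$. It contains the arc $(i,j)$ if $w_{ij}>0$. It is unit weighted if every arc has weight 1. It has a directed spanning tree if some vertex can be reached from all the others.

Its Laplace matrix $L$ has entries $L_{ij}=-w_{ij}$, $i\neq j$, and zero row sums. A directed spanning tree exists if and only if zero is a simple eigenvalue of $L$, see~\cite{AC05}. The corresponding left eigenvector $v(L)$, normalized by $v(L)\trn\one=1$, is then nonnegative. Put
$$r(L)=\min_{\lambda_j(L)\ne0}\operatorname{Re}\lambda_j(L)>0,\qquad d(L)=\max_iL_{ii}.$$

Principal submatrices of $L$ are M-matrices. Their determinants are nonnegative, and their inverses, when they exist, are nonnegative~\cite{BP}. Let $\mathcal V=G\sqcup U$ with $L_{GG}$ invertible. Then
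\begin{equation}\label{Omega}
\Omega=-L_{GG}^{-1}L_{GU}\ge0,\qquad\Omega\one=\one.
\end{equation}
Hence the Schur complement $L_{UU}+L_{UG}\Omega$ is again a Laplace matrix, and it is entrywise at most $L_{UU}$. Its kernel has the same dimension as that of $L$.

\subsection{Problem statement and assumptions}
The agents are
\begin{equation}\label{agent}
\dot x_i=Ax_i+Bu_i,\qquad y_i=C\trn x_i,\qquad i=1,\dots,N,
\end{equation}
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R$, $y_i\in\mathbb R^l$. A vector $g\in\mathbb R^l$ and the weights $w_{ij}$ are given. Only the numbers $k_i>0$ in the controller
\begin{equation}\label{contr}
u_i=-k_i\,g\trn\sum_{j\ne i}w_{ij}(y_i-y_j)
\end{equation}
may be chosen. The stacked state $x$ obeys
$$\dot x=(I\otimes A-KL\otimes Bg\trn C\trn)x.$$
The problem is to achieve, for all initial states,
\begin{equation}\label{goal}
\lim_{t\to\infty}(x_i(t)-x_j(t))=0,\qquad i,j=1,\dots,N,
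\end{equation}
under a prescribed bound $k_i\le\bar k$, and to estimate the convergence. Write $A_\varkappa=A-\varkappa Bg\trn C\trn$. Two assumptions are used.

\medskip
A1) \textit{There is $\varkappa_1>0$ such that $A_\varkappa$ is Hurwitz for all $\varkappa\in(0,\varkappa_1]$.}

A2) \textit{The digraph has a directed spanning tree.}
\medskip

Under A2, goal \eqref{goal} holds if and only if $A_\lambda$ is Hurwitz for every nonzero eigenvalue $\lambda$ of $KL$, see~\cite{FM} and~\cite[Lemma 2]{J}. Passifiability, assumed in~\cite{J}, gives stability of $A_\varkappa$ for large $\varkappa$. Theorem~\ref{th_cons} shows that for bounded gains the relevant condition is A1.

\subsection{Real spectrum by nonidentical gains}
\begin{theorem}\label{th_main}
There is an absolute constant $c_0\ge1$ such that for every weighted digraph on $N\ge2$ vertices satisfying A2 there is a positive diagonal matrix $K$ with the following properties.
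\begin{enumerate}
\item $\spr K\le N^{c_0\ln N}$.
\item The eigenvalues of $KL$ are real and simple, $0=\lambda_0<\lambda_1<\dots<\lambda_{N-1}$, and $\lambda_{j+1}\ge\left(1+\frac1{c_0N}\right)\lambda_j$.
\item The spectral projector $\Pi_j$ of each $\lambda_j$ satisfies $\|\Pi_j\|\le c_0$.
\end{enumerate}
\end{theorem}

The idea is to put many nodes on one time scale. A random fraction of order $1/\ln N$ of the available nodes can share a scale without creating non-real eigenvalues (Lemma~\ref{l_fine}). The influence of faster and slower nodes is bounded by a matrix which is known before this fraction is drawn (Lemmas~\ref{l_time} and~\ref{l_red}). No node has to be slowed down by more than $O(\ln^2N)$ scales before it is drawn (Lemma~\ref{l_stop}). A fixed point argument then tunes all scales together.

Throughout the proof,
$$H=\lceil\log_2(12N)\rceil,\quad a=\frac{2^{-11}}H,\quad\alpha=\frac{2^{-25}}H,\quad\varepsilon=2^{-14},\quad q=\frac8\varepsilon.$$

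\subsubsection{One time scale}
\begin{lemma}\label{l_fine}
Let $S\ge0$ be a matrix with zero diagonal on a set $\mathcal C$ of at most $N$ indices, and let $\|S\|\le a/128$. There is a random set $F\subseteq\mathcal C$, containing each given index with probability at least $1/2$, such that the following holds for every outcome.

To each real matrix $V$ with $|V|\le S_{FF}$ one can assign, continuously in $V$, a real diagonal matrix $D(V)$ with $\|D(V)\|\le9/8$ so that $D(V)+V$ has real simple eigenvalues. Their mutual distances are at least $1/(48N)$, and their spectral projectors have norm at most $4$.
\end{lemma}

\textit{Proof.} \emph{Choice of $F$.} Let $\mu_i$, $i\in\mathcal C$, be independent and uniform on $[0,1)$. Put $\ell_h=2^{-h}$. Write $i\sim_hj$ if $|\lfloor2^h\mu_i\rfloor-\lfloor2^h\mu_j\rfloor|\le1$. In this case $|\mu_i-\mu_j|<2\ell_h$, and otherwise $|\mu_i-\mu_j|>\ell_h$. For a matrix $M$, let $[M]_h$ keep the entries with $i\sim_hj$ and replace the others by zero.

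We construct decreasing sets $\mathcal C_h$ and matrices $S_h\ge0$ on them with $\|S_h\|\le a\ell_h$. Start with $\mathcal C_0=\mathcal C$, $S_0=S$. For $h=1,\dots,H$ put
\begin{equation}\label{Delta}
\Delta_h=\frac4{\ell_h}\Big(I-\frac2{\ell_h}S_{h-1}\Big)^{-1}S_{h-1}^2\ge0,\qquad\|\Delta_h\|\le32a^2\ell_h.
\end{equation}
Let $\mathcal C_h$ consist of those $i\in\mathcal C_{h-1}$ for which row $i$ of $[S_{h-1}]_h$ has sum at most $a\ell_h/2$. Let $S_h$ be the restriction of $[S_{h-1}]_h+\off\Delta_h$ to $\mathcal C_h$. Its norm is at most $(a/2+32a^2)\ell_h\le a\ell_h$. Finally, let $F$ consist of those $i\in\mathcal C_H$ for which no other $j\in\mathcal C$ satisfies $i\sim_Hj$.

\emph{Probability estimate.} Fix $i$ and all $\mu_j$ with $j\ne i$. The matrix $\Delta_h$ depends on $\mu_i$ only through its first $h-1$ binary digits. Let $\Delta_h^\iota$ be its value for the digit string $\iota$, extended by zeros to $\mathcal C$. Put
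$$b_j=S_{ij}+\sum_{h=1}^H\ \sum_{\iota\in\{0,1\}^{h-1}}(\Delta_h^\iota)_{ij},\qquad j\ne i.$$
Let $\nu$ be the measure with mass $b_j$ at $\mu_j$. It does not depend on $\mu_i$, and by \eqref{Delta}
$$\nu(\mathbb R)\le a/128+16a^2H=a/64.$$
Whatever $\mu_i$ is, $(S_{h-1})_{ij}\le b_j$. So if $i\in\mathcal C_{h-1}\setminus\mathcal C_h$, the open interval $J$ of length $4\ell_h$ centred at $\mu_i$ satisfies $\nu(J)>a|J|/8$.

The union of all open intervals with this property has length at most $16\nu(\mathbb R)/a\le1/4$. Indeed, any compact part of it is covered by finitely many of them with no point covered more than twice. Thus $\Pr(i\notin\mathcal C_H)\le1/4$. The last step of the construction removes $i$ with probability at most $3N\ell_H\le1/4$.

\emph{Choice of $D(V)$.} All matrices are now restricted to $F$. Put $M=\diag(\mu_i)$. Consider tuples $\mathbf D=(D_1,\dots,D_H)$ of complex diagonal matrices, with the norm $\max_h\|D_h\|/\ell_h$. Let $\mathbf D$ lie in the ball of radius $1/4$ about $\mathbf M=(M,\dots,M)$. Starting with $V_0=V$, define for $h=1,\dots,H$
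$$(\Gamma_h)_{ij}=\frac{(V_{h-1})_{ij}}{(D_h)_{jj}-(D_h)_{ii}}\ \text{ if }i\not\sim_hj,\qquad(\Gamma_h)_{ij}=0\ \text{ if }i\sim_hj,$$
$$R_h=(I+\Gamma_h)^{-1}\big(V_{h-1}\Gamma_h-\Gamma_h[V_{h-1}]_h\big),\qquad V_h=[V_{h-1}]_h+\off R_h.$$
The denominators have modulus at least $\ell_h/2$. By induction,
$$|\Gamma_h|\le\frac2{\ell_h}S_{h-1},\quad\|\Gamma_h\|\le4a,\quad|R_h|\le\Delta_h,\quad|V_h|\le S_h.$$
Since $\Gamma_hD_h-D_h\Gamma_h=V_{h-1}-[V_{h-1}]_h$, we have
\begin{equation}\label{sim}
(I+\Gamma_h)^{-1}(D_h+V_{h-1})(I+\Gamma_h)=D_h+\dg R_h+V_h.
\end{equation}

Define $\Phi(\mathbf D)_h=M-\sum_{s=h}^H\dg R_s$. The map $\Phi$ is holomorphic, and by \eqref{Delta} its values lie within $64a^2$ of $\mathbf M$. By Cauchy's estimate, its derivative has norm at most $512a^2<1/2$ on the ball of radius $1/8$. So $\Phi$ is a contraction of that ball, uniformly in $V$. Its fixed point is the limit of the iterates of $\mathbf M$, hence it is real and continuous in $V$.

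At the fixed point $D_h+\dg R_h=D_{h+1}$, where $D_{H+1}=M$. Put $D(V)=D_1$, so that $\|D(V)\|\le9/8$. By \eqref{sim}, $D(V)+V$ is similar to $M+V_H$. The condition number of the similarity is at most $\big(\frac{1+4a}{1-4a}\big)^H<2$.

The numbers $\mu_i$, $i\in F$, are more than $\ell_H$ apart, and $\|V_H\|\le a\ell_H$. So the Gershgorin discs of the real matrix $M+V_H$ are disjoint, and each contains one eigenvalue, necessarily real. The gaps exceed $\ell_H/2>1/(48N)$. On the circle of radius $\ell_H/2$ about $\mu_i$ the resolvent of $M+V_H$ has norm at most $4/\ell_H$. Its projectors therefore have norm at most $2$, and those of $D(V)+V$ at most $4$.\eop

\subsubsection{Levels}
Put $\omega_p=d(L)q^{-p}$, $p=0,1,\dots$. The vertices will be eliminated in disjoint, possibly empty, sets $F_0,F_1,\dots$, called levels. Level $p$ will produce eigenvalues of order $\omega_p$.

Given $F_0,\dots,F_{p-1}$, let $G_p$ be their union and $U_p=\mathcal V\setminus G_p$. Write the Schur complement of $L$ on $U_p$ as
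$$L^p=\diag(d_i^p)(I-P^p),\qquad P^p\ge0,\quad\dg P^p=0.$$
Superscripts $p$ and $s$ on such quantities are level indices. Row $i$ of $P^p$ has sum 1 if $d^p_i>0$, and is taken to be zero otherwise. For $i\in U_p$ put
$$\eta_i^p=\frac{d_i^p}{\omega_p},\qquad\sigma_i^p=1+\sum_{s<p,\ F_s\ne\emptyset}\eta_i^s.$$
Call $i$ \emph{ready} at level $p$ if $\sigma_i^p\le\varepsilon\eta_i^p$. Call $F_p\subseteq U_p$ \emph{admissible} if all its vertices are ready and $\|P^p_{F_pF_p}\|\le1/24$.

Only admissible levels are used. For them $F_p\ne U_p$, and $L^p_{F_pF_p}$ is invertible. Thus all the Schur complements exist, and $L^{p+1}$ is obtained from $L^p$ by eliminating $F_p$.

When $p$ is fixed we omit it from $G,U,F,P$ and take $\Omega$ from \eqref{Omega}. Put $\tau_i=\eta_i^s$ for $i\in F_s$, and
$$\Theta=L_{GG}^{-1}\diag(\tau_i)_{i\in G}\ge0,\qquad e^p=|L_{UG}|\Theta\one.$$
Terms involving an empty $G$ are zero.

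\begin{lemma}\label{l_time}
If $F_0,\dots,F_{p-1}$ are admissible, then $\|\Theta\|\le\varepsilon/\omega_p$ and $e^p\le4\sigma^p$.
\end{lemma}
\textit{Proof.} Let $\vartheta^p$ be the vector $\Theta\one$ extended by zeros to $\mathcal V$. Then $L\vartheta^p$ equals $\tau$ on $G_p$ and $-e^p$ on $U_p$. We have $\vartheta^0=0$ and $e^0=0$, and an empty level changes none of $\vartheta,e,\sigma$.

Assume that $e^p\le4\sigma^p$ and that $F=F_p$ is nonempty. The vector $\delta=\vartheta^{p+1}-\vartheta^p$ vanishes on $U_{p+1}$, and $(L\delta)_G=0$. Hence $\delta_G=\Omega\delta_U$ and $(L\delta)_U=L^p\delta_U$. The vertices of $F$ are ready, so
$$0\le L^p_{FF}\delta_F=\tau_F+e^p_F\le2\eta^p_F.$$
Divide row $i$ by $d_i^p$. Since $(I-P_{FF})^{-1}$ is nonnegative with norm at most 2, all entries of $\delta_F$, and then of $\delta$, lie in $[0,4/\omega_p]$. For $i\in U_{p+1}$ this gives
$$e_i^{p+1}-e_i^p=-(L^p\delta_U)_i\le4\eta_i^p.$$
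Thus $e^{p+1}\le4\sigma^{p+1}$. Summing the increments, $\|\Theta\|=\|\vartheta^p\|\le\sum_{s<p}4/\omega_s\le8/(q\omega_p)$.\eop

\medskip
Define the nonnegative matrices
$$\bar\Xi=\Theta(I-7\omega_p\Theta)^{-1},\qquad Q=\diag(\sigma_i^p)^{-1}|L_{UG}|\,\bar\Xi\,\Omega,$$
$$W=6\varepsilon(I+P+7Q),\qquad\bar E=W+(6P+W)(I-W)^{-1}W.$$
They depend only on $F_0,\dots,F_{p-1}$. Lemma~\ref{l_time} gives
\begin{equation}\label{norms}
\bar\Xi\one\le2\Theta\one,\quad\|Q\|\le8,\quad\|W\|\le348\varepsilon,\quad\|\bar E\|\le\frac{7\|W\|}{1-\|W\|}<\frac14.
\end{equation}

Call a sequence of admissible levels \emph{complete} if it contains all vertices but one, denoted by $o$. For a complete sequence consider the gains
\begin{equation}\label{gains}
k_i=\frac{\xi_i}{\eta_i^s},\quad2\le\xi_i\le6\quad(i\in F_s),\qquad k_o=\frac\varepsilon{\max_p\sigma_o^p}.
\end{equation}
Since $\sigma_i^p$ does not decrease with $p$, readiness implies
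\begin{equation}\label{slow}
k_i\sigma_i^p\le6\varepsilon\quad(i\in U_p),\qquad k_i\eta_i^p\le6\varepsilon\quad(i\in U_{p+1},\ F_p\ne\emptyset).
\end{equation}

\begin{lemma}\label{l_red}
Take a complete sequence, gains \eqref{gains} and a nonempty level $F=F_p$. Put $X=\diag(\xi_i)_{i\in F}$. There is a matrix function $E(\zeta)$, holomorphic for $|\zeta|\le3$, real for real $\zeta$, and jointly continuous in $\zeta$ and the gains, with $|E(\zeta)|\le\bar E_{FF}$ and with the following property.

For $z=\omega_p(4+\zeta)$, $|\zeta|\le3$, restriction to $F$ is a bijection from the solutions of $(KL-zI)\psi=f$ to the solutions of
\begin{equation}\label{reduced}
\big(X(I-P_{FF})-(4+\zeta)I+E(\zeta)\big)\psi_F=\tilde f.
\end{equation}
Here $\tilde f$ is linear in $f$, and
\begin{equation}\label{ext}
\|\tilde f\|\le c\|f\|/\omega_p,\qquad\|\psi\|\le c\,(\|\psi_F\|+\|f\|/\omega_p).
\end{equation}
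\end{lemma}
\textit{Proof.} Put $\Theta'=L_{GG}^{-1}K_{GG}^{-1}$ and $\Xi=\Theta'(I-z\Theta')^{-1}$. Since $0\le\Theta'\le\Theta$ and $|z|\le7\omega_p$, the matrix $\Xi$ exists and $|\Xi|\le\bar\Xi$. The equations indexed by $G$ are equivalent to
$$\psi_G=\Omega\psi_U+\Xi(z\Omega\psi_U+f_G).$$
The remaining equations become
$$\big(K_{UU}L^p-zI+zK_{UU}L_{UG}\Xi\Omega\big)\psi_U=f_U-K_{UU}L_{UG}\Xi f_G.$$
By Lemma~\ref{l_time}, \eqref{norms} and \eqref{slow}, $\|\Xi\|\le2\varepsilon/\omega_p$, and the right side has norm at most $(1+48\varepsilon)\|f\|$.

Divide by $\omega_p$ and split $U$ into $F$ and $U'=U_{p+1}$. By \eqref{slow} the matrix of the system takes the form
$$\begin{pmatrix}X(I-P_{FF})-(4+\zeta)I&-XP_{FU'}\\0&-(4+\zeta)I\end{pmatrix}+\mathcal E,\qquad|\mathcal E|\le W.$$
As $|4+\zeta|\ge1$, the matrix $(4+\zeta)I-\mathcal E_{U'U'}$ has an inverse, bounded in modulus by $(I-W_{U'U'})^{-1}$. Eliminating $\psi_{U'}$ gives \eqref{reduced} with
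$$E=\mathcal E_{FF}+(\mathcal E_{FU'}-XP_{FU'})\big((4+\zeta)I-\mathcal E_{U'U'}\big)^{-1}\mathcal E_{U'F}.$$
This formula gives the stated regularity and $|E|\le\bar E_{FF}$. All blocks used in the second elimination have norm at most $7$, so \eqref{ext} follows.\eop

\subsubsection{Random choice of levels}
Given $F_0,\dots,F_{p-1}$, choose $F_p$ as follows, with fresh randomness. Mark each ready vertex independently with probability $\alpha$. Let $\mathcal C$ consist of the marked vertices $i$ for which
$$\sum_{j\ne i,\ j\text{ marked}}(6P+\bar E)_{ij}\le14\alpha.$$
This sum is independent of the mark of $i$ and has mean at most $7\alpha$. By Markov's inequality, a ready vertex belongs to $\mathcal C$ with probability at least $\alpha/2$.

Put $Y=\off(6P+\bar E)_{\mathcal{CC}}$, so that $\|Y\|\le14\alpha$. Fix a matrix $S\ge0$ with zero diagonal and $\|S\|\le112\alpha$ such that
\begin{equation}\label{S}
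S=Y+\off\Big[2\big(\tfrac14I+Y\big)\big(I-\tfrac23S\big)^{-1}\Big].
\end{equation}
It exists by Brouwer's theorem. Indeed, for $\|S\|\le112\alpha$ we have $\|2(I-\frac23S)^{-1}-2I\|\le2\|S\|$, so the right side has norm at most $4\|Y\|+\|S\|/2\le112\alpha$.

Since $112\alpha<a/128$, Lemma~\ref{l_fine} applies to $S$. Let $F_p$ be the set and $D^p(\cdot)$ the map that it provides. Then $F_p$ is admissible, and for every ready $i$
\begin{equation}\label{prob}
\alpha/4\le\Pr(i\in F_p\mid F_0,\dots,F_{p-1})\le\alpha.
\end{equation}

\begin{lemma}\label{l_stop}
Put $m=1/(4\alpha)=2^{23}H$ and $\Lambda=q^{(m+1)\lceil66\ln2N\rceil}$. Under A2, with probability at least $1/2$, the sequence of levels is complete and $\eta_i^p\le\Lambda$ for all $p$ and all $i\in U_p$.
\end{lemma}
\textit{Proof.} Fix $i$. Put $\beta_p=\sum_{j\in F_p}P^p_{ij}$ if $i\in U_p$, and $\beta_p=0$ otherwise. By \eqref{prob}, the conditional mean of $\beta_p$ given the earlier levels is at most $\alpha$. Elimination does not increase entries and keeps row sums zero. Therefore $(1-\beta_p)d_i^p\le d_i^{p+1}\le d_i^p$ for $i\in U_{p+1}$, that is,
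\begin{equation}\label{growth}
(1-\beta_p)q\,\eta_i^p\le\eta_i^{p+1}\le q\,\eta_i^p.
\end{equation}

Condition on a history $F_0,\dots,F_{p-1}$ for which $i\in U_p$ and $\eta=\eta_i^p$ is at least 1 and at least every earlier $\eta_i^s$. There are fewer than $N$ nonempty levels, so $\sigma_i^p\le N\eta$. Let $\theta$ be the probability that $i$ belongs to one of $F_p,\dots,F_{p+m-1}$. We claim that $\theta\ge1/66$.

For $m/2\le j<m$, let $\mathcal A_j$ be the event that $i\in U_{p+j}$ and $\beta_p+\dots+\beta_{p+j-1}\le1/2$. It is determined by the levels before $p+j$. By Markov's inequality $\Pr(\mathcal A_j)\ge1/2-\theta$. On this event, \eqref{growth} gives
$$\sigma_i^{p+j}\le(N+2q^{j-1})\eta\le4q^{j-1}\eta=\tfrac12\varepsilon q^j\eta\le\varepsilon\eta_i^{p+j}.$$
So $i$ is ready at level $p+j$. The events $i\in F_{p+j}$ are disjoint, and \eqref{prob} yields
$$\theta\ge\frac m2\cdot\frac\alpha4\Big(\frac12-\theta\Big)=\frac1{32}\Big(\frac12-\theta\Big).$$
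This proves the claim.

For $b=0,1,\dots$, let $p_b$ be the first $p$ with $i\in U_p$ and $\eta_i^p>q^{(m+1)b}$, or $\infty$ if there is none. Since $\eta_i^0\le1$, \eqref{growth} shows that $p_{b+1}>p_b+m$ whenever $p_b$ is finite. The claim applies at level $p_b$, so $\Pr(p_b<\infty)\le(65/66)^b$. For $b=\lceil66\ln2N\rceil$ this is at most $1/(2N)$. A union bound over $i$ gives $\eta_i^p\le\Lambda$ for all $p$ and $i\in U_p$, with probability at least $1/2$.

The set $U_p$ and the matrix $L^p$ are eventually constant. On the event just described $d_i^p\le\Lambda\omega_p\to0$, so this matrix is zero. By A2 its kernel is one-dimensional. Hence exactly one vertex remains.\eop

\subsubsection{Proof of Theorem \ref{th_main}}
Fix an outcome as in Lemma~\ref{l_stop}. A ready vertex has $\eta_i^p\ge1/\varepsilon$, and $1\le\sigma_o^p\le N\Lambda$. So all gains \eqref{gains} lie in $[\varepsilon/(N\Lambda),6\varepsilon]$. Since $\ln\Lambda=O(\ln^2N)$, statement 1 holds for any choice of the $\xi_i$.

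\emph{Tuning.} For each nonempty level take two unknowns: a diagonal matrix $X$ with entries $\xi_i\in[2,6]$, and a real matrix $V$ with $|V|\le S_{FF}$. Here $S$ is the matrix \eqref{S} of that level. Together the unknowns range over a compact convex set, and they determine $K$ and all functions $E$ of Lemma~\ref{l_red}.

At level $p$ expand $E(\zeta)=\sum_{j\ge0}E_j\zeta^j$ and put
$$Z=D^p(V)+V,\qquad\Sigma=\sum_{j\ge0}E_jZ^j.$$
The coefficients $E_j$ are real and continuous in the gains. By Cauchy's estimate,
$$|E_j|\le3^{-j}\bar E_{FF}\le3^{-j}\big(\tfrac14I+Y\big)_{FF}.$$
Also $|Z|\le(\frac32I+S)_{FF}$ and $\|Z\|<2$. Hence the series converges uniformly, and
\begin{equation}\label{Sigma}
|\Sigma|\le\Big[2\big(\tfrac14I+Y\big)\big(I-\tfrac23S\big)^{-1}\Big]_{FF},\qquad\|\Sigma\|\le\tfrac34.
\end{equation}
Consider the continuous map acting on all levels at once by
$$(X,V)\mapsto\big(4I+D^p(V)-\dg\Sigma,\ \ -XP_{FF}+\off\Sigma\big).$$
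The first component has diagonal entries in $[2,6]$, because $9/8+3/4<2$. The second is bounded in modulus by $S_{FF}$, by \eqref{S}, \eqref{Sigma} and $6P_{FF}\le Y_{FF}$. By Brouwer's theorem the map has a fixed point. It defines $K$, and at each level it satisfies
\begin{equation}\label{root}
Z=X(I-P_{FF})-4I+\Sigma.
\end{equation}

\emph{Eigenvalues.} Let $Z\phi=\zeta\phi$, $\phi\ne0$. Then $|\zeta|<2$ and $\Sigma\phi=E(\zeta)\phi$. By \eqref{root}, $\phi$ solves \eqref{reduced} with $\tilde f=0$. So $\omega_p(4+\zeta)$ is an eigenvalue of $KL$, with an eigenvector $\psi$ such that
\begin{equation}\label{eigvec}
\psi_F=\phi,\qquad\|\psi\|\le c\|\phi\|.
\end{equation}
By Lemma~\ref{l_fine}, level $p$ supplies $|F_p|$ distinct real eigenvalues in $(2\omega_p,6\omega_p)$, at least $\omega_p/(48N)$ apart. Consecutive scales differ by the factor $q$. Together with zero we have found $N$ distinct eigenvalues, and statement 2 follows.

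\emph{Projectors.} For $|\zeta|=3$ we have $|\xi_i-4-\zeta|\ge1$ and $\|XP_{FF}\|+\|E(\zeta)\|\le1/2$. So the matrix in \eqref{reduced} has an inverse of norm at most 2. By \eqref{ext}, $\|(KL-zI)^{-1}\|\le c/\omega_p$ on the circle $|z-4\omega_p|=3\omega_p$. This circle encloses exactly the eigenvalues of level $p$. The sum $\Pi$ of their projectors therefore has norm at most $c$.

For any vector $f$, the equality $(\Pi f)_F=\sum_j(\Pi_jf)_F$, with the sum over this level, is the expansion of $(\Pi f)_F$ in eigenvectors of $Z$. By Lemma~\ref{l_fine}, $\|(\Pi_jf)_F\|\le4\|\Pi f\|$. By \eqref{eigvec}, $\|\Pi_jf\|\le c\|f\|$. Finally, $\Pi_0=\one\,v(KL)\trn$ has norm 1. This proves statement 3.\eop

\medskip
Remark 1. \textit{The spectrum stays real and simple if each gain is changed by a relative amount less than $1/(2c_0N)^2$. So $O(\log N)$ significant digits per gain suffice.}

Indeed, the discs $|z-\lambda_j|\le\lambda_j/(4c_0N)$, $j\ge1$, are disjoint. On their boundaries the matrix $KL(KL-zI)^{-1}=\sum_{i\ge1}\lambda_i(\lambda_i-z)^{-1}\Pi_i$ has norm at most $(2c_0N)^2$. No eigenvalue can cross a boundary while the gains are changed, so each disc keeps exactly one.

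\medskip
Remark 2. \textit{For every nonsingular M-matrix $M$ of order $N\ge2$ there is a positive diagonal $K$ of spread $N^{O(\log N)}$ such that $KM$ has positive simple eigenvalues.}

Indeed, after a positive diagonal similarity $M$ has positive row sums~\cite{BP}. It is then the block of followers in the Laplace matrix of a digraph with one leader.

\subsection{Consensus with bounded gains}
\begin{theorem}\label{th_cons}
Let A1 hold. There are $c_1,\gamma>0$, depending only on $A,B,C,g,\varkappa_1$, with the following property. For every digraph satisfying A2 and every $0<\bar k\le\varkappa_1/(2d(L))$ there are gains
$$\bar kN^{-c_0\ln N}\le k_i\le\bar k$$
for which controller \eqref{contr} achieves goal \eqref{goal}. For all $t\ge0$,
\begin{equation}\label{est}
\max_i\|x_i(t)-c(t)\|\le c_1N\rho^{-\gamma/2}\exp(-\rho^\gamma t/c_1)\,\|x(0)\|,
\end{equation}
where
\begin{equation}\label{rho}
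\rho=\bar k\,r(L)\,N^{-1-2c_0\ln N},\qquad c(t)=e^{At}\big(v(KL)\trn\otimes I\big)x(0).
\end{equation}

Conversely, let A1 fail and fix any $\bar k>0$. Then on all sufficiently long undirected unit weighted paths, no gains in $(0,\bar k]$ achieve \eqref{goal}.
\end{theorem}
\textit{Proof.} Scale the matrix $K$ of Theorem~\ref{th_main} so that $k_{\max}=\bar k$. Then $\lambda_{N-1}\le\|KL\|\le2\bar kd(L)\le\varkappa_1$.

Let $m_i$ and $m_{ij}$ be the principal minors of $L$ obtained by deleting the indicated indices. They are nonnegative. Comparing coefficients of characteristic polynomials, we get
$$\frac1{\lambda_1}\le\sum_{j\ge1}\frac1{\lambda_j}=\frac{\sum_{i<j}m_{ij}/(k_ik_j)}{\sum_im_i/k_i}\le\frac{k_{\max}}{k_{\min}^2}\sum_{\lambda_j(L)\ne0}\frac1{\lambda_j(L)}\le\frac{N(\spr K)^2}{\bar k\,r(L)}.$$
Thus all nonzero eigenvalues of $KL$ lie in $[\rho,\varkappa_1]$.

The solution $\mathcal H$ of $A_\varkappa\trn\mathcal H+\mathcal HA_\varkappa=-I$ is rational in $\varkappa$ and positive definite on $(0,\varkappa_1]$. On this interval its largest eigenvalue is $O(\varkappa^{-\gamma})$ for some $\gamma>0$. Its smallest eigenvalue is at least $1/(2\|A_\varkappa\|_2)$, where $\|\cdot\|_2$ is the spectral norm. The Lyapunov function given by $\mathcal H$ yields
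$$\|e^{A_\varkappa t}\|\le c_2\varkappa^{-\gamma/2}\exp(-\varkappa^\gamma t/c_2),\qquad0<\varkappa\le\varkappa_1,$$
with $c_2$ independent of $\varkappa$ and $t$. The closed loop solution is
\begin{equation}\label{modal}
x(t)=\sum_{j=0}^{N-1}\big(\Pi_j\otimes e^{A_{\lambda_j}t}\big)x(0).
\end{equation}
The term $j=0$ is $\one\otimes c(t)$, and the bound $\|\Pi_j\|\le c_0$ gives \eqref{est}.

For the converse, the set of real $\varkappa$ for which $A_\varkappa$ is Hurwitz is a finite union of intervals, by the Routh--Hurwitz criterion. If A1 fails, this set misses some interval $(0,\varkappa_2)$. On the undirected path $KL$ has the same spectrum as $L^{1/2}KL^{1/2}$. By the minimax principle its least nonzero eigenvalue is at most $\bar k\,r(L)=2\bar k(1-\cos\frac\pi N)$, which is less than $\varkappa_2$ for large $N$.\eop

\medskip
The gains change the consensus vector, because $v_i(KL)$ is proportional to $v_i(L)/k_i$. In particular, average consensus is not preserved in general. The weight of each agent changes by a factor of at most $N^{c_0\ln N}$.

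\section{Double-integrator networks}
\subsection{Agents description}
As in~\cite{J}, take
\begin{equation}\label{di}
A=\begin{pmatrix}0&0\\1&0\end{pmatrix},\quad B=\begin{pmatrix}2\\0\end{pmatrix},\quad C=\begin{pmatrix}0.5\\0.5\end{pmatrix},\quad g=1.
\end{equation}
The characteristic polynomial of $A_\varkappa$ is $s^2+\varkappa s+\varkappa$, so A1 holds with any $\varkappa_1$.

\subsection{General digraphs}
\begin{theorem}\label{th_di}
Let A2 hold and $0<\bar k\le1/d(L)$. For agents \eqref{di} there are gains $k_i\in[\bar kN^{-c_0\ln N},\bar k]$ such that, with $\rho$ and $c(t)$ from \eqref{rho},
$$\max_i\|x_i(t)-c(t)\|\le6c_0N\rho^{-1/2}e^{-\rho t/2}\|x(0)\|,\qquad t\ge0.$$
\end{theorem}
\textit{Proof.} Use the gains of Theorem~\ref{th_cons} with $\varkappa_1=2$. For $0<\varkappa\le2$ put $\theta=\sqrt{\varkappa-\varkappa^2/4}\ge\sqrt{\varkappa/2}$. Then
$$e^{A_\varkappa t}=e^{-\varkappa t/2}\Big(\cos(\theta t)I+\frac{\sin\theta t}\theta\big(A_\varkappa+\tfrac\varkappa2I\big)\Big),\qquad\big\|A_\varkappa+\tfrac\varkappa2I\big\|\le3.$$
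So $\|e^{A_\varkappa t}\|\le6\varkappa^{-1/2}e^{-\varkappa t/2}$. It remains to substitute this into \eqref{modal}.\eop

\medskip
The number $\bar k\,r(L)$ in \eqref{rho} is the decay rate of the first-order network $\dot x=-\bar kLx$. Passing to double integrators thus costs at most a quasi-polynomial factor in the rate.

For instance, let the digraph be unit weighted and strongly connected, with equal in- and out-degree at each vertex. Then $(L+L\trn)/2$ is the Laplace matrix of a connected undirected graph with edge weights at least $1/2$, which gives $r(L)\ge1-\cos\frac\pi N$. With $\bar k=1/N$, both the time constant and the overshoot are at most $N^{O(\log N)}$.

\subsection{Least spread on the directed cycle}
Let $L_N^C$ be the Laplace matrix of the unit weighted directed cycle, $N\ge3$. With a common gain $k$, agents \eqref{di} reach consensus on it if and only if $k>\frac12\cot^2\frac\pi N$, see~\cite[Theorem 3]{J}.

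\begin{theorem}\label{th_cycle}
The least spread of a positive diagonal $K$ for which $KL_N^C$ has real spectrum is
$$\frac1{\sin^2\frac\pi{2N}}\ \text{ for odd }N,\qquad\cot^2\frac\pi{2N}\ \text{ for even }N.$$
For any $\bar k>0$ it is attained by the gains
\begin{equation}\label{cheb}
k_j=\bar k\sin^2\frac{(2j-1)\pi}{2N},\qquad j=1,\dots,N,
\end{equation}
placed along the cycle in any order. The eigenvalues are then $\bar k\sin^2(j\pi/N)$, $j=0,\dots,N-1$, and each double eigenvalue has a Jordan block of size 2. With these gains agents \eqref{di} achieve \eqref{goal}.
\end{theorem}
\textit{Proof.} We have $\det(KL_N^C-zI)=\prod_j(k_j-z)-\prod_jk_j$. So the eigenvalues are the roots of $f-1$, where
$$f(z)=\prod_{j=1}^N(1-z/k_j).$$
For gains \eqref{cheb}, $f(z)=\frac12\big(1+T_N(1-2z/\bar k)\big)$, where $T_N$ is the Chebyshev polynomial of the first kind. Indeed, both sides have the same zeros with multiplicities and equal 1 at the origin. Thus $f(\bar k\sin^2\theta)=\cos^2N\theta$, which gives the spectrum. An eigenvector is determined by one of its coordinates, so all eigenspaces are one-dimensional. Consensus follows because the nonzero eigenvalues are positive. The spread is read off from \eqref{cheb}.

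For the lower bound, suppose that $f-1$ has only real roots, as $f$ does. All critical points of $f$ are real. If a polynomial $\varphi$ has only real roots, then $\varphi\varphi''<0$ at each critical point that is not a root, because $(\varphi'/\varphi)'<0$. Apply this to $f$ and $f-1$. It follows that $f$ has no critical value in $(0,1)$, and that $f''>0$ at every multiple root of $f$. So $f-\theta$ has $N$ simple real roots for small $\theta>0$, and by continuity for all $\theta\in(0,1)$.

Hence the complex preimage $f^{-1}([0,1])$ is real. Let $b$ be its largest point. Since $f>1$ on the negative axis, the preimage lies in $[0,b]$. On $[0,k_{\min}]$ the function $f$ decreases from 1 to 0. For odd $N$ we have $b=k_{\max}$. For even $N$, $f$ increases from 0 to 1 on $[k_{\max},b]$.

Let $\mathfrak g(z)=\ln|2z-1+2\sqrt{z(z-1)}|\ge0$ be the Green function of $\mathbb C\setminus[0,1]$, extended by zero to $[0,1]$. Its normal derivative at $x\in(0,1)$ is $1/\sqrt{x(1-x)}$. The continuous function $\mathfrak g(f(z))/N-\mathfrak g(z/b)$ is harmonic and bounded outside $[0,b]$, and nonnegative on $[0,b]$. By the maximum principle it is nonnegative everywhere. It vanishes at each $x$ with $0<f(x)<1$, and its normal derivative there gives
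$$\frac{|f'(x)|}{N\sqrt{f(x)(1-f(x))}}\ge\frac1{\sqrt{x(b-x)}}.$$
Integration over $(0,k_{\min})$ yields $\pi/N\ge2\arcsin\sqrt{k_{\min}/b}$, that is, $k_{\min}\le b\sin^2\frac\pi{2N}$. This settles odd $N$. For even $N$, integration over $(k_{\max},b)$ gives in addition $k_{\max}\ge b\cos^2\frac\pi{2N}$.\eop

\medskip
The spectrum in Theorem~\ref{th_cycle} is that of the undirected cycle with common gain $\bar k/4$. For $\bar k\le2$ the asymptotic decay rate of the disagreement is $\frac{\bar k}2\sin^2\frac\pi N$. Transients are not estimated for these gains.

\section{Examples}
\subsection{Three node cycle}
For $N=3$ and $\bar k=4$, formula \eqref{cheb} gives the gains $(1,4,1)$. The matrix $KL_3^C$ has eigenvalues $0,3,3$ and is not diagonalizable. No gains of spread less than 4 give real spectrum.

\subsection{Ten node cycle}
The twenty node example of~\cite{J} is led by a directed cycle of ten agents \eqref{di}. On this cycle a common gain must exceed approximately $4.74$. Formula \eqref{cheb} with $\bar k=1$ gives the approximate values
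$$0.0245,\quad0.2061,\quad0.5,\quad0.7939,\quad0.9755,$$
each used twice. The cycle then reaches consensus with asymptotic rate about $0.048$.

For the common gain $5.5$ used in~\cite{J}, the roots of $s^2+\lambda s+\lambda$ give the cycle a rate of about $0.118$. Gains \eqref{cheb} with $\bar k=5.5$ give about $0.263$.

\section{Reference remarks}
The setting and the gain threshold for the cycle are from~\cite{J}. A Jordan block at an extremal gain direction was observed there for a three node digraph, and Theorem~\ref{th_cycle} shows a similar effect for every $N$, in a different extremal problem. The existence of gains giving real spectrum, and hence the sufficiency of A1 without estimates, follows from~\cite{FF,Bal}. The new content of Theorems~\ref{th_main}--\ref{th_di} is the bounds.

Digraphs whose given Laplace matrix has real spectrum are studied in~\cite{AC10,Yu}. In~\cite{AC10} Chebyshev polynomials are applied to unit weighted ring digraphs, and the simplest weighted digraphs are treated. The weights $(1,1,4)$ appear in~\cite{Yu}. Benefits of heterogeneity in other network models are shown in~\cite{Pat,MZM}.

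Several ideas in the proofs are borrowed. Prescribing the spectrum and solving for the diagonal during an iteration is the method of~\cite{Cr,Po}. Removing matrix entries by similarities, one scale of eigenvalue differences at a time, goes back to~\cite{GW}. The covering argument in Lemma~\ref{l_fine} is the Hardy--Littlewood maximal inequality. Diagonally dominant vertex sets are eliminated in fast solvers for directed Laplace systems~\cite{Coh}. Equation \eqref{root} defines an operator root in the sense of~\cite{Mar}. Fixed point methods for the multiplicative inverse eigenvalue problem appear in~\cite{Had}. Comparison of Green functions of polynomial preimages is standard, see~\cite{Tot}.

\section{Conclusions}
On every digraph with a directed spanning tree, one static gain per node, with spread $N^{O(\log N)}$, splits the network into real modes with uniformly bounded projectors. For agents satisfying A1 this gives consensus with arbitrarily small gains, with estimates of rate and overshoot. In particular, the growth of the gain on large cycles of double integrators is caused by the requirement that the gains be equal.

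The worst-case spread needed for real spectrum lies between order $N^2$ and $N^{O(\log N)}$. Whether a polynomial spread always suffices remains open. The constant $c_0$ given by the proof is very large, so Theorem~\ref{th_main} describes growth in $N$ and is not a practical tuning rule. Finding suitable gains from local information is a subject for further study.

\end{document}
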